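# FastNull — Exact Draws of the Mutual Information under the Permutation Model in Sublinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusting a clustering comparison for chance means referring it to the permutation model. Monte Carlo methods simulate this model by generating a random contingency table, which takes order $\min(N,RC)$ steps for $N$ data points in $R$ and $C$ clusters. We show that the table can be skipped. Given the histograms of the cluster sizes and unit-cost real arithmetic, FastNull draws the multiset of cell counts *exactly*, for *arbitrary* cluster sizes, in expected time $\mathcal O(N^{3/4})$ and memory $\mathcal O(\sqrt N)$. With the cluster sizes, this multiset determines the mutual information, the Rand index and the statistic of Fisher's exact test. To our knowledge, this is the first exact sampler for their null distributions that is sublinear in the worst case. We also show that the multiset can require $\Omega(\sqrt N)$ bits, so the memory needed to produce it is optimal up to a logarithmic factor.

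## Introduction

Clusterings are commonly compared by their mutual information or their Rand index. Both scores are inflated by chance, so they are judged against the *permutation model*, in which one clustering is shuffled and all cluster sizes stay fixed. The Adjusted Mutual Information (AMI) subtracts the mean under this model (Vinh, Epps, and Bailey 2009). The Standardized Mutual Information (SMI) also divides by the standard deviation (Romano et al. 2014), and the $p$-value adjustment uses the whole distribution (Klede et al. 2023b). The same model is the null hypothesis of Fisher's exact test.

FastAMI (Klede et al. 2023a) estimates the mean quickly because one sample needs only one cell of the contingency table. For the SMI, its authors found it better to draw entire tables, and they note that this direct approach does not suit their largest datasets. Monte Carlo $p$-values and critical values are also computed from entire tables.

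The two standard generators are over forty years old. Boyett (1979) shuffles the data in time $\mathcal O(N)$, and Patefield (1981) fills the table with $\mathcal O(RC)$ hypergeometric variates. No method that writes out the table can do better in the worst case. With $\sqrt N$ clusters of size $\sqrt N$ on each side, a constant fraction of the $N$ cells is occupied on average.

However, the scores above do not depend on where a count sits in the table. They depend only on how often each count occurs, and this *profile* has $\mathcal O(\sqrt N)$ distinct values. The difficulty is to sample it while respecting all $R+C$ marginal constraints.

We propose FastNull, which does so without approximation and without assumptions on the cluster sizes. Table 1 lists its runtime. After one pass over the data, $T$ exact replicates cost $\mathcal O(TN^{3/4})$ in expectation, where the worst case was previously $\Theta(TN)$.

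| Cluster sizes | Better of Boyett and Patefield | FastNull |
|---|---|---|
| arbitrary | $\Theta(N)$ | $\mathcal O(N^{3/4})$ |
| all expected cell counts bounded | $\Theta(N)$ | $\tilde{\mathcal O}(N^{2/3})$ |
| equal sizes, $R=C=\sqrt N$ | $\Theta(N)$ | $\tilde{\mathcal O}(N^{1/2})$ |

*Table 1: Expected time per exact draw with unit-cost real arithmetic, for the worst marginals in each class. The symbol $\tilde{\mathcal O}$ hides powers of $\log N$.*

## Background and Related Work

Two clusterings of $N\ge2$ points have cluster sizes $A=\{a_1,\dots,a_R\}$ and $B=\{b_1,\dots,b_C\}$, which we call rows and columns. Row $i$ and column $j$ share $n_{ij}$ points. Under the permutation model,

$$
P\{(n_{ij})\mid A,B\}=\frac{\prod_i a_i!\,\prod_j b_j!}{N!\,\prod_{i,j}n_{ij}!}. \tag{1}
$$

The **profile** $Z$ is the multiset of nonzero $n_{ij}$. We write $\mathcal L(A,B)$ for its law. This law depends only on the multisets $A$ and $B$, and it is symmetric in them. The mutual information is

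$$
I=\log N+\frac1N\Big(\sum_{n\in Z}n\log n-\sum_{a\in A}a\log a-\sum_{b\in B}b\log b\Big). \tag{2}
$$

The *mass* $\|X\|$ of a multiset of positive integers is the sum of its entries. We store every multiset as a *histogram*, which lists the distinct values with their multiplicities. A multiset of mass $m$ has at most $\sqrt{2m}$ distinct values.

We use the usual real-arithmetic model of random variate generation. Arithmetic, comparison, rounding, $\exp$, $\log$, log-factorials and uniform variates have unit cost. Binomial and hypergeometric variates then take constant expected time, uniformly in their parameters (Devroye 1987; Stadlober 1990). Histograms are hash tables, with constant expected amortized time per update and memory proportional to the number of keys. All counts are at most $N$, and the sampler uses real numbers only to generate variates.

The closest earlier result is due to Devroye and Los (2024). They generate the histogram of bin loads for $m$ balls thrown independently into $n$ bins, in optimal time for $n\le m\le n\log n$. That problem has one constraint, the number of balls, whereas ours prescribes every row and column sum. Exact samplers are also known for the *uniform* distribution on tables (Arman, Gao, and Wormald 2021; OpenAI 2026). That distribution differs from (1), and those samplers output the table. Domingo-Enrich, Dwivedi, and Mackey (2025) accelerate permutation tests by permuting bins of points, which changes the reference distribution.

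We borrow four ideas:

- Recursive hypergeometric splitting is standard; see for example Gustedt (2008).
- Miller and Harrison (2013) group columns with equal sums when counting and sampling matrices.
- Our rejection step is the self-similar probabilistic divide-and-conquer of Arratia and DeSalvo (2016).
- The envelope in the following lemma is from Devroye (1987).

**Lemma 1.** *Let $f$ be the mass function of $\operatorname{Bin}(n,q)$, with $n\geq1$, $0<q<1$ and variance $\sigma^2$. Let $k_0=\lfloor(n+1)q\rfloor$ be its mode and $\varphi=f(k_0)$. Then*

$$
\frac{3}{16\sigma+4}\le\varphi\le\frac{\sqrt{\pi/8}}{\sigma},\qquad f(k)\le\varphi\,e^{1-\varphi|k-k_0|}\quad\text{for all }k.
$$

*Proof.* By Chebyshev's inequality, at most $4\sigma+1$ integers carry probability at least $3/4$. This gives the lower bound. On $[-\pi,\pi]$, the characteristic function has modulus at most $e^{-2\sigma^2\sin^2(\theta/2)}\le e^{-2\sigma^2\theta^2/\pi^2}$. Fourier inversion gives the upper bound.

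For the envelope, suppose $f(k)>0$ and $j=|k-k_0|\ge1$, and put $y=\log(\varphi/f(k))\geq0$. Log-concavity gives

$$
1\ge\varphi\sum_{i=0}^{j-1}e^{-yi/j}\ge\varphi j\int_0^1e^{-yz}\,dz\ge\frac{\varphi j}{1+y}.
$$

Hence $y\ge\varphi j-1$. ∎

## Method

FastNull repeatedly cuts the table into two groups of rows and keeps only the histogram of the column sums of each group. Columns of equal size are cut together, so a cut can be much cheaper than the number of columns. We first describe one cut, then choose the order of the cuts, and then bound their total cost.

### Splitting the Table

**Lemma 2.** *Divide the rows into $A'$ and $A''$, and let $t=\|A'\|$. Choose $t$ of the $N$ points uniformly without replacement, and let $k_j$ be the number chosen in column $j$. Let $B'$ and $B''$ be the multisets of nonzero $k_j$ and nonzero $b_j-k_j$. Given these, draw $Z'\sim\mathcal L(A',B')$ and $Z''\sim\mathcal L(A'',B'')$ independently. Then the multiset union of $Z'$ and $Z''$ has law $\mathcal L(A,B)$.*

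*Proof.* For a table with $k_j=\sum_{i\in A'}n_{ij}$, Equation (1) factors as

$$
\frac{\prod_j\binom{b_j}{k_j}}{\binom Nt}\cdot
\frac{\prod_{i\in A'}a_i!\,\prod_jk_j!}{t!\,\prod_{i\in A',j}n_{ij}!}\cdot
\frac{\prod_{i\in A''}a_i!\,\prod_j(b_j-k_j)!}{(N-t)!\,\prod_{i\in A'',j}n_{ij}!}.
$$

The first factor is the law of $(k_j)$. The other two are permutation models for the two subtables. Reordering the columns of a subtable, or deleting its empty columns, does not change its profile. ∎

The second stage of Lemma 2 does not need to know which entry of $B'$ belongs with which entry of $B''$. We can therefore discard the identities of the columns.

### Splitting Columns of Equal Size

Consider $h$ columns of the same size $b$, and choose $t$ of their $hb$ points uniformly. Algorithm 1 generates the histogram of the $h$ resulting counts, including zeros.

> **Algorithm 1: Class$(h,b,t)$**
>
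> 1. Start with an empty histogram $G$.
> 2. While $h>\sqrt b$ and $0<t<hb$:
>    - Set $q=t/(hb)$, $h_1=\lfloor h/2\rfloor$ and $h_2=h-h_1$. Let $F$ be the mass function of $\operatorname{Bin}(h_2b,q)$.
>    - Draw the histogram of $h_1$ independent $\operatorname{Bin}(b,q)$ variates, and let $z$ be their sum. Accept it with probability $F(t-z)/\max F$. Repeat until a histogram is accepted.
>    - Add the accepted histogram to $G$. Set $h\leftarrow h_2$ and $t\leftarrow t-z$.
> 3. If $t\in\{0,hb\}$, add $h$ copies of $t/h$ to $G$. Otherwise add the remaining $h$ counts one at a time, using hypergeometric variates.
> 4. Return $G$.

**Lemma 3.** *Algorithm 1 is exact and uses $\mathcal O(\sqrt{hb})$ memory. Its expected runtime is $\mathcal O(w(h,b))$, where*

$$
w(h,b)=\begin{cases}h,&h\le\sqrt b,\\ \sqrt b\,\big(1+\log(h/\sqrt b)\big)^2,&h>\sqrt b.\end{cases}
$$

*Proof.* **Exactness.** The $h$ counts are distributed as independent $\operatorname{Bin}(b,q)$ variates conditioned to sum to $t$. Thus the first $h_1$ counts have the product law reweighted by $F(t-z)$. This weight depends only on their histogram, and the rejection step applies it. Given these counts, the remaining columns form the same problem with parameters $(h_2,b,t-z)$.

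**Number of proposals.** A proposal is accepted with probability

$$
\frac{P\{\operatorname{Bin}(hb,q)=t\}}{\max F}.
$$

Put $\sigma^2=hbq(1-q)$. Since $t$ is the mode of $\operatorname{Bin}(hb,q)$, Lemma 1 bounds the numerator below by $3/(16\sigma+4)$. The variance of $F$ is at least $\sigma^2/2$, so $\max F\le\min(1,1/\sigma)$. The acceptance probability is therefore at least $3/20$.

**Cost of a proposal.** Let $f,k_0,\varphi$ be as in Lemma 1 for $\operatorname{Bin}(b,q)$. Its variance is at most $b/4$, so $\varphi\ge1/(4\sqrt b)$. Set

$$
D=\big\lceil4\sqrt b\,\log(1+h_1/\sqrt b)\big\rceil.
$$

The multiplicities of the values with $|k-k_0|\le D$, together with the number of variates outside this window, form a multinomial vector. We draw it with $\mathcal O(D)$ successive binomial variates.

We draw each variate outside the window by rejection from the envelope $\varphi e^{1-\varphi|k-k_0|}$, restricted to $|k-k_0|>D$. A trial needs one random sign and one geometric variate. The restricted envelope has total mass

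$$
\gamma\le2e^{1-\varphi D}\le 2e\sqrt b/h_1.
$$

Let $\rho$ be the probability of falling outside the window. If $\rho>0$, there are $h_1\rho$ such variates on average, and each needs $\gamma/\rho$ trials on average. The expected number of trials is thus at most $h_1\gamma=\mathcal O(\sqrt b)$. Altogether, a proposal costs $\mathcal O\big(\sqrt b(1+\log(h/\sqrt b))\big)$ in expectation.

**Total cost.** If $h\le\sqrt b$, only Step 3 does any work. Otherwise there are $\mathcal O(1+\log(h/\sqrt b))$ rounds. By Wald's identity, each costs in expectation at most $20/3$ times the bound for one proposal. Step 3 adds $\mathcal O(\sqrt b)$. Finally, every stored histogram has at most $\min(h,b+1)\le\sqrt{2hb}$ keys. ∎

For $hb\le N$, the definition of $w$ gives

$$
w(h,b)=\mathcal O\Big(\min\big\{h,\;h^{1/4}b^{3/8},\;\sqrt b\,\log^2N\big\}\Big). \tag{3}
$$

We now define the operation **Split$(B,t)$**. Let $h_b$ be the multiplicity of $b$ in $B$.

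1. Distribute the $t$ chosen points among the size classes by successive hypergeometric variates. Class $b$ contains $bh_b$ points and receives $t_b$ of the chosen ones.
2. For each class, call Class$(h_b,b,t_b)$. Whenever the result contains $g$ copies of $k$, add $g$ copies of $k$ to $B'$ and $g$ copies of $b-k$ to $B''$, omitting zeros.

Given the $t_b$, the choices within different classes are independent and uniform. Hence $(B',B'')$ has the law required in Lemma 2.

**Lemma 4.** *Let $B$ have mass $m\le N$. For $V\ge1$, let $e_V$ be the number of entries of $B$ that exceed $V$, counted with multiplicity. The expected runtime of Split$(B,t)$ is*

$$
\mathcal O\Big(e_V+\min\big\{m^{1/4}V^{7/8},\;V^{3/2}\log^2N\big\}\Big).
$$

*In particular, it is $\mathcal O(m^{3/5})$.*

*Proof.* The expected runtime is $\mathcal O(\sum_b w(h_b,b))$. By the first bound in (3), the classes with $b>V$ contribute $\mathcal O(e_V)$. By the third bound, the others contribute $\mathcal O(V^{3/2}\log^2N)$. Alternatively, use the second bound and Hölder's inequality:

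$$
\sum_{b\le V}(bh_b)^{1/4}b^{1/8}\le m^{1/4}\Big(\sum_{b\le V}b^{1/6}\Big)^{3/4}\le m^{1/4}V^{7/8}.
$$

For the last claim, take $V=m^{2/5}$ and use $e_V\le m/V$. ∎

### The Sampler

Algorithm 2 works in phases. Each phase removes the largest remaining clusters of one side and bisects them recursively. This order ensures that the rows being bisected have comparable sizes and that no column is much larger than they are.

> **Algorithm 2: FastNull$(A,B)$**
>
> 1. Start with an empty histogram $Z$.
> 2. While $A$ is nonempty, run one *phase*:
>    - If $\max B>\max A$, exchange $A$ and $B$.
>    - Set $s=\max A$. Move all entries of size at least $s/2$ from $A$ into a new multiset $A'$.
>    - Set $(B',B)\leftarrow\operatorname{Split}(B,\|A'\|)$ and call Bisect$(A',B')$.
> 3. Return $Z$.
>
> **Bisect$(X,Y)$**
>
> 1. If $X$ has one row, or all entries of $Y$ equal one, add $Y$ to $Z$ and return.
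> 2. Divide $X$ into $X_1$ and $X_2$, whose numbers of rows differ by at most one.
> 3. Set $(Y_1,Y_2)\leftarrow\operatorname{Split}(Y,\|X_1\|)$.
> 4. Call Bisect$(X_1,Y_1)$ and then Bisect$(X_2,Y_2)$.

The rows of $A'$ are never listed individually. We order them class by class and store the cumulative counts and masses of the classes. Each $X$ is then an interval of row indices, and binary search finds its mass in time $\mathcal O(\log N)$.

### Upper Bound to the Expected Runtime

**Theorem 1.** *Let $A$ and $B$ be arbitrary marginals of mass $N$, given as histograms. Algorithm 2 returns a profile with law exactly $\mathcal L(A,B)$. In the real-arithmetic model above, its expected runtime is $\mathcal O(N^{3/4})$, and it always uses $\mathcal O(\sqrt N)$ memory cells. The constants are absolute.*

*Proof.* **Exactness.** If a table has one row, or all its columns have size one, its profile equals its multiset of column sums. Every other step applies Lemma 2 or the symmetry of $\mathcal L$. Exactness follows by induction.

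**The tree of one phase.** Condition on everything up to a call Bisect$(A',B')$ in the main loop. Let $A'$ have $r$ rows and mass $M\le N$, so that $r\le2M/s$. Write $b_j$ for the entries of $B'$, and let $\beta=\max_jb_j\le s$.

By the factorization in Lemma 2, we may analyze the recursion as if a full table with marginals $A',B'$ had been drawn from (1). Each node of the bisection tree then receives the column sums $y_j$ of its rows.

Call a node *active* if it has at least two rows and some $y_j\ge2$. These are exactly the nodes that call Split. Scanning a histogram or adding it to $Z$ costs no more, up to a constant, than the Split that created it. It therefore suffices to charge each active node for its Split and its binary search.

Fix a depth $d$ and put $x=2^d$. There are at most $x$ nodes at this depth, each with at most $\lceil r/x\rceil$ rows. If one of them is active, then $x<r$. Hence

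$$
x<\frac{2N}{s},\qquad m\le\frac{2rs}{x}\le\frac{4M}{x}, \tag{4}
$$

where $m$ is the mass of any node at this depth. At such a node, $y_j$ is hypergeometric with mean $b_jm/M\le4b_j/x$. For $1\le k\le M$, its factorial moments satisfy

$$
\operatorname E\Big\{\binom{y_j}{k}\Big\}=\binom{b_j}{k}\frac{\binom mk}{\binom Mk}\le\frac{(4b_j/x)^k}{k!}. \tag{5}
$$

**Number of active nodes.** Taking $k=2$ in (5) shows that the expected number of active nodes at depth $d$ is at most

$$
x\sum_j\frac{8b_j^2}{x^2}\le\frac{8sN}{x}.
$$

It is also at most $x$, and therefore at most $\sqrt{8sN}$. Combining this with (4), it is at most

$$
\min\{2N/s,\sqrt{8sN}\}\le(2N/s)^{1/3}(8sN)^{1/3}=\mathcal O(N^{2/3}). \tag{6}
$$

**Cost of one depth.** Set

$$
V=\max\{8e\beta/x,\;2\log_2N\},\qquad k=\lfloor V\rfloor+1.
$$

By (5) and $k!\ge(k/e)^k$,

$$
P\{y_j>V\}\le\Big(\frac{4e\beta}{xk}\Big)^k\le2^{-k}\le N^{-2}.
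$$

There are at most $N$ nodes at this depth and at most $N$ columns. So the terms $e_V$ of Lemma 4, summed over these nodes, have expectation at most one.

If $V=2\log_2N$, Lemma 4 and (6) bound the expected cost of the splits by $\mathcal O(N^{2/3}\log^{7/2}N)$.

Otherwise $V=8e\beta/x$. We apply both conclusions of Lemma 4 to at most $x$ nodes, each of mass at most $4N/x$. This gives the two bounds

$$
\mathcal O\big(x(N/x)^{3/5}\big)\qquad\text{and}\qquad\mathcal O\big(1+x(N/x)^{1/4}(\beta/x)^{7/8}\big).
$$

In either case, including the binary searches, depth $d$ has expected cost

$$
\mathcal O\Big(\min\big\{N^{3/5}x^{2/5},\;N^{1/4}\beta^{7/8}x^{-1/8}\big\}+N^{2/3}\log^{7/2}N\Big). \tag{7}
$$

**Cost of one phase.** The first expression in the minimum increases geometrically with $d$, and the second decreases geometrically. They agree at $x=\beta^{5/3}N^{-2/3}$, where both equal $N^{1/3}\beta^{2/3}$. The minima therefore sum to $\mathcal O(N^{1/3}\beta^{2/3})$.

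Summing only the first expression over $x<2N/s$ gives the alternative bound $\mathcal O(Ns^{-2/5})$. There are $\mathcal O(\log N)$ depths. Thus the call to Bisect has conditional expected cost

$$
\mathcal O\Big(\min\big\{N^{1/3}\beta^{2/3},\;Ns^{-2/5}\big\}+N^{2/3}\log^{9/2}N\Big). \tag{8}
$$

The initial Split of the phase costs $\mathcal O(N^{3/5})$ in expectation, and the bookkeeping costs $\mathcal O(\sqrt N)$. Both are absorbed in (8).

**Summing the phases.** Let $s_1\ge s_2\ge\cdots$ be the values of $s$ in successive phases. After phase $i$, all entries on one side are below $s_i/2$. If $s_{i+1}\ge s_i/2$, the next phase acts on the other side and brings its entries below $s_i/2$ as well. Entries never grow, so in all cases $s_{i+2}<s_i/2$.

Hence there are $\mathcal O(\log N)$ phases, with at most two in each dyadic range of $s$. In (8), use $N^{1/3}\beta^{2/3}\le N^{1/3}s^{2/3}$ for $s\le N^{5/8}$, and use $Ns^{-2/5}$ for larger $s$. Both geometric sums are $\mathcal O(N^{3/4})$, for every possible sequence $(s_i)$. Taking expectations, the total runtime is

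$$
\mathcal O\big(N^{3/4}+N^{2/3}\log^{11/2}N\big)=\mathcal O(N^{3/4}).
$$

**Memory.** The marginals, the output and the workspace of Algorithm 1 each need $\mathcal O(\sqrt N)$ cells. At depth $d$, the recursion holds a constant number of histograms of mass at most $4N/2^d$. Their sizes sum to $\mathcal O(\sum_d\sqrt{N/2^d})=\mathcal O(\sqrt N)$. ∎

The exponent $3/4$ comes from tables with about $N^{3/8}$ clusters of varied sizes on each side. Sparse or balanced tables admit better bounds.

**Theorem 2.** *In the setting of Theorem 1, the expected runtime of Algorithm 2 also satisfies the following bounds.*

1. *It is $\tilde{\mathcal O}\big(N^{2/3}(1+\Lambda)^{1/3}\big)$, where $\Lambda=\max_{i,j}a_ib_j/N$ is the largest expected cell count.*
2. *It is $\tilde{\mathcal O}(R+N/C)$ if $R\le C$ and, within each clustering, the sizes differ by at most one.*
3. *It is $\mathcal O\big(RC+(R+C)\log N\big)$ for all marginals.*

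*Proof.* (1) In every phase, $\beta$ is at most the largest original cluster of either side. Thus $\beta^2\le\Lambda N$. Insert this into (8) and sum over the $\mathcal O(\log N)$ phases.

(2) There is a single phase, with $\beta=\lceil N/C\rceil$, and its initial Split takes constant expected time. At a node of depth $d$, the means of the $y_j$ differ by at most one and are at most $\mu=4\beta/x$.

The moment generating function of a hypergeometric variable is bounded by that of the corresponding binomial (Hoeffding 1963, Theorem 4). Bernstein's inequality therefore gives

$$
P\{|y_j-\operatorname E\{y_j\}|>z\}\le2\exp\Big(-\frac{z^2}{2\mu+2z/3}\Big).
$$

For $z=c\sqrt{1+\mu}\,\log N$ with a large constant $c$, this is at most $N^{-2}$. By the first bound in (3), column sums farther than $z$ from all the means contribute expected cost $\mathcal O(1)$ per depth.

The other column sums of a node take $\tilde{\mathcal O}(\sqrt{1+\mu})$ distinct values, each of size $\tilde{\mathcal O}(1+\mu)$. By the third bound in (3), they cost $\tilde{\mathcal O}(1+\mu)$ in total. Each depth thus costs $\tilde{\mathcal O}(x+\beta)$, and $x<R$.

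(3) A phase that removes $r$ rows and starts with $c$ columns makes at most $r$ calls to Split. By (3), each costs $\mathcal O(c+\log N)$, including the binary search. The products $rc$ count disjoint sets of cells of the original table, so they sum to at most $RC$. The values of $r$ sum to at most $R+C$. The bookkeeping costs $\mathcal O(R+C)$ per phase. ∎

Romano et al. (2014) recommend standardization when $N/(RC)<5$. For equal-sized clusters in this range, part 2 gives $\tilde{\mathcal O}(\min(R,C))$ time per draw, compared with $\mathcal O(RC)$ for Patefield's method. Part 3 shows that FastNull never loses more than a logarithmic factor to that method.

### Lower Bound to the Output Size

A histogram might seem a wasteful way to describe a profile. The next theorem shows that no encoding is much shorter in the worst case.

**Theorem 3.** *For infinitely many $N$, there are marginals under which any encoding of the profile takes $\Omega(\sqrt N)$ bits with probability $1-o(1)$. This holds even if the encoding depends on the marginals.*

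*Proof.* Let $C$ be even and put $b_j=8(C+j)$ for $1\le j\le C$, so that $N=12C^2+4C$. Let $t=3C/2$, and let $A$ consist of one row of size $N-t$ and $t$ singletons.

Let $k_j$ count the points of column $j$ outside the large row. The profile consists of $t$ ones and the $C$ numbers $b_j-k_j\ge2$. The vector $(k_j)$ is distributed as independent variables $K_j\sim\operatorname{Bin}(b_j,t/N)$ conditioned to sum to $t$. Since $t$ is the mode of their sum, this event has probability at least $1/(N+1)$.

Each $K_j$ has mean between $1$ and $2$ and variance above $0.9$. By Lemma 1, all its point probabilities are below $0.67$. Also $P\{K_j\ge k\}\le2^k/k!$. For any integer $z$, the numbers $b_j-z$ are distinct and congruent modulo $8$. Therefore

$$
\sum_jP\{K_j=b_j-z\}\le0.67+\sum_{i\ge1}\frac{2^{8i}}{(8i)!}<0.7.
$$

The probability that the multiset $\{b_j-K_j\}$ equals a given multiset $\{z_1,\dots,z_C\}$ is at most

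$$
\sum_{\pi\in S_C}\prod_iP\{K_{\pi(i)}=b_{\pi(i)}-z_i\}\le\prod_i\sum_jP\{K_j=b_j-z_i\}\le0.7^C.
$$

After conditioning, each profile has probability at most $(N+1)\,0.7^C$. Fewer than $2^{C/3+1}$ profiles have encodings of at most $C/3$ bits. Their total probability tends to zero, because $2^{1/3}\cdot0.7<1$. ∎

Consequently, an exact profile sampler whose output is written in words of $\mathcal O(\log N)$ bits needs $\Omega(\sqrt N/\log N)$ steps in the worst case. It also needs that many words to hold the result.

## Applications

The results of this section follow from Theorem 1. We report no experiments.

### Standardization and Exact Tests

**Corollary 1.** *Let $\psi$ be computable in constant time, and let $S=\sum_{n\in Z}\psi(n)$. Given two clusterings of $N$ points, one can compute the observed value $S_0$ and draw $T$ independent values $S_1,\dots,S_T$ from its exact permutation distribution in expected time $\mathcal O(N+TN^{3/4})$.*

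*Proof.* One pass over the data gives $S_0$ and both histograms. Each draw then takes one call to Algorithm 2 and $\mathcal O(\sqrt N)$ evaluations of $\psi$. ∎

By (2), the choice $\psi(n)=n\log n$ covers the mutual information and the likelihood-ratio statistic $2NI$. The choice $\psi(n)=\binom n2$ covers the Rand index and its adjusted form. By (1), the choice $\psi(n)=\log n!$ covers Fisher's exact test for $R\times C$ tables.

Since the draws are exact, they can replace Patefield's generator in the direct SMI estimator of Klede et al. (2023a) without changing the distribution of the estimate. Likewise, under the permutation model the values $S_0,\dots,S_T$ are exchangeable. Hence

$$
\hat p=\frac{1+\#\{1\le i\le T:S_i\ge S_0\}}{T+1}
$$

satisfies $P\{\hat p\le\alpha\}\le\alpha$ for all $\alpha\in[0,1]$ and all marginals, with no appeal to a normal or chi-squared limit.

### More than Two Clusterings

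The output of FastNull has the same form as its inputs, so the sampler can be iterated.

**Corollary 2.** *Let $K$ clusterings of $N$ points be permuted independently and uniformly. Given their size histograms, the multiset of cluster sizes of their common refinement can be drawn exactly in expected time $\mathcal O(KN^{3/4})$. The same holds for their joint entropy and their total correlation.*

*Proof.* Let $A_k$ be the marginal of clustering $k$, and let $Z_k$ be the multiset of sizes in the common refinement of the first $k$ clusterings. Then $Z_1=A_1$. Given the first $k-1$ clusterings, $Z_k$ has law $\mathcal L(Z_{k-1},A_k)$. Apply Theorem 1 a total of $K-1$ times. Both statistics are functions of $Z_K$ and the marginals. ∎

## Conclusion

The permutation distribution of the mutual information can be sampled exactly without generating a permutation or a table. For all cluster sizes, FastNull needs $\mathcal O(N^{3/4})$ expected time and $\mathcal O(\sqrt N)$ memory in the real-arithmetic model. The same draw serves every statistic that is determined by the marginals and the multiset of cell counts.

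Three limitations remain. The bounds are asymptotic, and the dataset size at which FastNull overtakes existing implementations has yet to be measured. The method does not cover statistics that depend on the position of each count, such as Pearson's $\chi^2$ with unequal marginals. Finally, we have not determined the optimal time exponent for sampling the profile: Theorems 1 and 3 place it between $1/2$ and $3/4$.
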